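# NEARLY FEASIBLE SOLUTIONS OF LASSERRE'S RELAXATIONS ON COMPACT SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schweighofer proved, for Archimedean quadratic modules, that feasible and nearly optimal solutions of Lasserre's relaxations converge to moments of measures on the set of minimizers. Under the same assumption, we treat solutions of the relaxation of order $k$ that may violate its constraints by a tolerance $\delta$, measured in the supremum norm on a cube containing the feasible set. If $\delta\le\exp(-C\log^2k)$, their moments of bounded degree lie within
$$O\Big(\frac{\log^4k}{k\,\min\{k,\log(1/\delta)\}}\Big)$$
of those of a measure on the feasible set. The constants depend on the constraints and on the degree bound. This gives rates for the optimal value and for the minimizers. Examples show that the bound is optimal in the worst case throughout this range. They also show that no polynomially small tolerance guarantees a rate of convergence whose exponent is independent of the constraints. Dually, we find the worst-case trade-off between degree and size in Putinar's Positivstellensatz.

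## 1. Introduction to Lasserre's method with a tolerance

Let $\mathbb R[\bar X]$ be the real polynomial ring in $\bar X=(X_1,\dots,X_n)$, and let $\mathbb R[\bar X]_k$ consist of its elements of degree at most $k$. We fix $f\in\mathbb R[\bar X]$ and nonzero $g_1,\dots,g_m\in\mathbb R[\bar X]$, and put $g_0:=1$. The problem is to approximate the minimum $f^*$ and the set $S^*$ of minimizers of $f$ on
$$S:=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_m(x)\ge0\}.$$
We write
$$M_k:=\Big\{\sum_{i=0}^m\sigma_ig_i\ \Big|\ \sigma_i\text{ a sum of squares},\ \deg(\sigma_ig_i)\le k\Big\},\qquad M:=\bigcup_kM_k.$$
The quadratic module $M$ is *Archimedean* if it contains $N-\sum_iX_i^2$ for some $N$. After scaling the variables, this takes the following form.

**General assumption.** $S\neq\emptyset$, and $1-X_i^2\in M$ for $i=1,\dots,n$.

Thus $S\subseteq[-1,1]^n$. We denote by $\|p\|$ the maximum of $|p|$ on $[-1,1]^n$.

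**Theorem 1** (Putinar [Put]). *An Archimedean quadratic module $M$ contains every polynomial that is positive on $S$.*

Lasserre's relaxation [Las] of order $k$ is

$(P_k)$ minimize $L(f)$ over the linear maps $L:\mathbb R[\bar X]_k\to\mathbb R$ with $L(1)=1$ and $L(M_k)\subseteq[0,\infty)$.

Its optimal values converge to $f^*$ by Theorem 1. The result we improve concerns its solutions [S2, Theorem 12 and Corollary 13].

**Theorem 2** (Schweighofer). *Let $L_k$ be feasible for $(P_k)$, with $L_k(f)\to f^*$. For each $d$, the distance from $(L_k(\bar X^\alpha))_{|\alpha|\le d}$ to the moment vectors of probability measures on $S^*$ tends to zero. If $S^*=\{x^*\}$, then $(L_k(X_1),\dots,L_k(X_n))\to x^*$.*

Rates in Theorem 2 follow from degree bounds in Theorem 1, see [BM, Sch]. Such bounds were first exponential [NS], and later polynomial with an exponent depending on the constraints [BM, HVZ]. The optimal one was found recently [ZG, Theorem 1.1]. It is also announced, with formally verified proofs, in [B+, Theorems 2.2 and 2.4].

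**Theorem 3** (Zhao and Gan; Blomenhofer et al.). *Let $p\in\mathbb R[\bar X]_d$ be nonnegative on $S$, with $\|p\|\le1$, and let $0<\varepsilon\le1/3$. Then $p+\varepsilon\in M_k$ for $k\ge C\varepsilon^{-1/2}\log^2(1/\varepsilon)$, where $C$ depends on $d$ and the $g_i$. For some constraints this order is necessary.*

So the worst-case error of $(P_k)$ is of order $\log^4k/k^2$. Like Theorem 2, this concerns exactly feasible solutions, whereas a numerical solver stops once the constraints hold up to a tolerance. We therefore relax feasibility as well as optimality.

**Definition 4.** Let $\delta\ge0$. A linear map $L:\mathbb R[\bar X]_k\to\mathbb R$ is *$\delta$-feasible* for $(P_k)$ if $L(1)=1$ and
$$L(q^2g_i)\ge-\delta\|q\|^2\qquad\text{whenever }0\le i\le m\text{ and }\deg(q^2g_i)\le k.$$

Up to factors polynomial in $k$, this says that the moment and localizing matrices in the Chebyshev basis have no eigenvalue below $-\delta$ (see Section 5). For $\delta<1$ put
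$$\kappa:=\min\{k,\log(1/\delta)\},\qquad E(k,\delta):=\frac{\log^4k}{k\,\kappa},\tag{1}$$
with $\kappa=k$ if $\delta=0$. Our main result, Theorem 13, says that the error of a $\delta$-feasible solution is $O(E(k,\delta))$ as soon as $\delta\le\exp(-C\log^2k)$. Theorem 16 shows that this is optimal. The worst case over all constraints thus has three regimes.

- For $\delta\le e^{-k}$, the error is of order $\log^4k/k^2$, as for exact solutions.
- For $e^{-k}\le\delta\le\exp(-C\log^2k)$, it is of order $\log^4k/(k\log(1/\delta))$. At the upper end of this range it is $\log^2k/k$.
- For $\delta\ge\exp(-\frac1{20}\log^2k)$, there is no universal rate. For each $\gamma>0$ there are constraints with error at least $k^{-\gamma}$.

The constant $C$ necessarily depends on the constraints, and we do not determine its best value.

We claim no novelty for the first regime. The size estimate accompanying Theorem 3 is exponential in the degree bound [ZG, Lemma 3.2]. In the presence of a tolerance, it allows one to use only an order proportional to $\kappa$, and gives the error $\log^4\kappa/\kappa^2$. For $\log(1/\delta)=C\log^2k$, this is $(\log\log k)^4/\log^4k$, compared with our $\log^2k/k$. We know of no earlier sharp bounds in the other two regimes. Inexact solutions were interpreted in terms of robust optimization by Lasserre and Magron [LM]. Large coefficients in certificates of fixed degree in many variables were exhibited in [OD, RW].

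Section 2 bounds the degree and the size of Putinar's certificates simultaneously. Its outline is that of Zhao and Gan [ZG]: start from a Krivine–Stengle identity, remove the products of constraints using denominators in the manner of Newman [New], and remove the last denominator using a Chebyshev polynomial. Earlier forms of the first and last steps are in [Ste, S1]. The trade-off comes from the last step, where we use a polynomial whose growth stops at a prescribed height. Section 3 deduces the extension of Theorem 2, and Section 4 contains the lower bounds. In Section 5 we show that for tolerances measured in the monomial basis, the weaker rate $\log^4\kappa/\kappa^2$ cannot be improved.

## 2. Convergence to the infimum: degree and size in Putinar's theorem

Let $M_k(B)$ be the set of all $\sum_i\sigma_ig_i$ as in the definition of $M_k$ that satisfy $\sum_i\|\sigma_i\|\le B$. We call $B$ a bound on the *size* of the certificate. For a sum of squares $\sigma$,
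$$M_k(B)+M_k(B')\subseteq M_k(B+B'),\qquad\sigma M_k(B)\subseteq M_{k+\deg\sigma}(\|\sigma\|B).\tag{2}$$

**Lemma 5.** *If $L$ is $\delta$-feasible for $(P_k)$ and $p\in M_k(B)$, then $L(p)\ge-(k+1)^n\delta B$.*

*Proof.* Diagonalizing a Gram matrix writes $\sigma_i$ as a sum of at most $(k+1)^n$ squares $q^2$. Each has $\deg q^2\le\deg\sigma_i$ and $\|q\|^2\le\|\sigma_i\|$. ∎

For the rest of this section we fix $d$ and put
$$K:=\{p\in\mathbb R[\bar X]_d\mid\|p\|\le1,\ p\ge0\text{ on }S\}.$$
This set is compact and semialgebraic. Implied constants depend only on $n$, $d$ and the $g_i$. Throughout, $0<\varepsilon\le1/3$ and $\lambda:=\log(1/\varepsilon)>1$.

**Theorem 6.** *There is $C_0\ge1$ such that $p+\varepsilon\in M_k(e^b)$ for all $p\in K$, under either of the following conditions:*

(a) $b\ge C_0\lambda^2$ *and* $k\min\{k,b\}\ge C_0\lambda^4/\varepsilon$;

(b) $b\ge C_0\lambda$ *and* $k\ge\varepsilon^{-C_0}$.

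Part (a) is the new statement. Part (b) records the size in a construction of the type used in [BM], and is included to cover all tolerances.

We use the following classical facts about the Chebyshev polynomials $T_r$ and about a real polynomial $P$ of degree at most $r$ with $|P|\le1$ on $[-1,1]$, see [BE]:
$$|P'|\le r^2\text{ on }[-1,1],\qquad|P(t)|\le T_r(|t|)\le(2|t|)^r\quad(t\in\mathbb R,\ |t|\ge1),\tag{3}$$
$$|P(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^r\le e^{r|z|}\quad(z\in\mathbb C),\tag{4}$$
$$\tfrac12\big(1+\sqrt{2y}\big)^r\le T_r(1+y)\le e^{r\sqrt{2y}}\quad(y\ge0).\tag{5}$$
The first inequality in (3) is Markov's inequality.

To prove Theorem 6, we may assume that the $1-X_i^2$ are among the $g_i$. Indeed, substituting fixed certificates for them adds a constant to the degree and multiplies the size by a constant. Moreover, there are constants $H\ge1$, $k_0$ and $B_0$ such that
$$\|q\|\le H\quad\text{and}\quad H\pm q\in M_{k_0}(B_0)\qquad\text{for }q\in\{g_1,\dots,g_m,\,p+\varepsilon\},\tag{6}$$
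uniformly in $p\in K$ and $\varepsilon$. To see this, enclose all these $\pm q$ in a polytope of polynomials and apply Theorem 1 at its vertices.

**Lemma 7.** *Let $F\in\mathbb R[t]$ have degree at most $r$ and satisfy $0\le F\le B$ on $[-1,1]$. Then $F=\tau_+\cdot(1+t)+\tau_-\cdot(1-t)$, with squares $\tau_\pm$ of degree at most $r$ that are bounded by $(r+1)^2B$ on $[-1,1]$.*

*Proof.* The representation is the Markov–Lukács theorem [Sze, Theorem 1.21.1], for the odd one of the degree bounds $r$ and $r+1$. Each summand lies between $0$ and $B$ on $[-1,1]$ and vanishes at an endpoint. Markov's inequality and the mean value theorem give the bound. ∎

The next lemma rests on identities also used in [GKV].

**Lemma 8.** *If $\deg q\le r$ and $R\ge(2r+2)^n\|q\|$, then $R\pm q\in M_{2r}((r^2+2)R)$.*

*Proof.* Write $q=\sum_\alpha q_\alpha T_\alpha$, where $T_\alpha:=\prod_iT_{\alpha_i}(X_i)$. Orthogonality gives $|q_\alpha|\le2^n\|q\|$, so $\sum_\alpha|q_\alpha|\le R$. With the Chebyshev polynomials of the second kind, which satisfy $\|U_{j-1}\|=j$ and $U_{-1}=0$, we have
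$$1-T_\alpha^2=\sum_{i=1}^n\Big(U_{\alpha_i-1}(X_i)\prod_{l<i}T_{\alpha_l}(X_l)\Big)^2(1-X_i^2)\in M_{2r}(r^2).$$
Hence $1\pm T_\alpha=\frac12(1\pm T_\alpha)^2+\frac12(1-T_\alpha^2)\in M_{2r}(r^2+2)$. Sum these with the weights $|q_\alpha|$. ∎

The following polynomial produces the trade-off. Its degree is governed by the product $sj$, but its height only by $j$.

**Lemma 9.** *Let $j,s\ge1$ be integers with $s$ odd, and let $0<\theta\le1/s$. There is $W\in\mathbb R[t]$ of degree at most $2sj$ such that*
$$|W|\le1\text{ on }[0,1],\qquad|W|\le6^j\text{ on }[-1,1],\qquad W\ge\tfrac12e^{j\sqrt{s\theta}/3}\text{ on }[-1,-\theta].$$

*Proof.* Since $s$ is odd, $\psi(u):=(T_s(u)/(su))^2$ is an even polynomial, and $|T_s(u)|=|\sin(s\arcsin u)|$ on $[-1,1]$. Thus $\psi(u)\le\min\{1,(su)^{-2}\}$ on $(0,1]$, and $\psi\ge4/\pi^2\ge2/5$ on $[0,1/s]$. The polynomial
$$\varphi(t):=\frac s2\int_0^t\psi(u)\,du$$
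is therefore odd and increasing, with $\varphi(1)\le1$ and $\varphi(\theta)\ge s\theta/5$.

Put $W:=T_j(1-2\varphi)$. The argument $1-2\varphi$ lies in $[-1,1]$ on $[0,1]$, and in $[1,3]$ on $[-1,0]$. This gives the first two bounds. On $[-1,-\theta]$, we get from (5) that
$$W\ge\tfrac12\big(1+\sqrt{4s\theta/5}\big)^j\ge\tfrac12e^{j\sqrt{s\theta/5}}.\qquad∎$$

**Lemma 10.** *There is an integer $A\ge2$, independent of $p\in K$ and $\varepsilon$, such that $g_1(x),\dots,g_m(x)\ge-\varepsilon^A$ implies $p(x)>-\varepsilon/2$.*

*Proof.* Such an $x$ lies in $[-2,2]^n$. On $K\times[-2,2]^n$ consider the continuous semialgebraic functions $u:=\max\{0,-p(x)\}$ and $v:=\max\{0,-g_1(x),\dots,-g_m(x)\}$. Since $v=0$ implies $u=0$, the Łojasiewicz inequality [BCR, 2.6.7] gives $u^l\le cv$ for some $l$ and $c$. Choose $A$ so large that $(\varepsilon/2)^l>c\varepsilon^A$ for all $\varepsilon\le1/3$. ∎

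We next need a certificate with a denominator. A statement of this kind, with analytic multipliers, is a step in [ZG, Sections 4–6]. We prove a polynomial version.

**Proposition 11.** *For $p\in K$ there is a sum of squares $\sigma$ with $\deg\sigma=O(\lambda)$ and $\|\sigma\|\le e^{O(\lambda^2)}$ such that*
$$\sigma\cdot(p+\varepsilon)-1\in M_{O(\lambda)}\big(e^{O(\lambda^2)}\big).$$

*Proof.* Call a family of polynomials indexed by $(p,\varepsilon)$ *tame* if its members have degree $O(\lambda)$ and norm at most $e^{O(\lambda^2)}$. The tame families form a ring. Let $\Sigma$ be the set of tame families whose members are sums of squares, and put
$$g_{m+1}:=-(p+\varepsilon),\qquad\mathcal Q:=\Sigma+\Sigma g_1+\dots+\Sigma g_{m+1}.$$
The set $\mathcal Q$ is closed under addition and under multiplication by $\Sigma$. We have to show that $-1\in\mathcal Q$.

Let $a_i:=1+\varepsilon^{-A}g_i$ for $1\le i\le m+1$, and write $a_I:=\prod_{i\in I}a_i$ for $I\subseteq\{1,\dots,m+1\}$. Let $J$ be the least integer with $4^J\ge1+H\varepsilon^{-A}$, so that $1\le J=O(\lambda)$. By (6),
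$$\|a_i\|\le4^J,\qquad a_i-1\in\mathcal Q,\qquad4^J-a_i\in\mathcal Q.\tag{7}$$

*Step 1: there are $s_I\in\Sigma$ with $-1=\sum_Is_Ia_I$.* By Lemma 10, the inequalities $a_1\ge0,\dots,a_{m+1}\ge0$ have no common real solution. By the finiteness theorem [BCR, 2.7.2], $K$ is a finite union of basic closed sets $K_l$.

Regard the coefficients of $p$, the number $\varepsilon$ and its inverse $v$ as additional variables. Then the $a_i$ are polynomials in all the variables. Adjoin to the system $a_i\ge0$ the inequalities defining $K_l$ and the conditions $0\le\varepsilon\le1/3$ and $\varepsilon v=1$. The resulting system has no real solution. By the Krivine–Stengle theorem [BCR, 4.4.2], $-1$ is a sum of products of its constraints, weighted by sums of squares.

Now substitute the values of $p$, $\varepsilon$ and $v$ in one of these finitely many identities. The adjoined constraints become nonnegative numbers. We obtain sums of squares $s_I$ of bounded degree and of norm at most $\varepsilon^{-O(1)}$.

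*Step 2: each $a_i$ is within a constant factor of a quotient of sums of squares.* Put
$$\Phi(t):=\prod_{l=1}^J\big(1+16^{-l}t^2\big),\qquad\rho(t):=\frac{\Phi(2t)}{\Phi(t)}.$$
The function $\rho$ increases on $[0,\infty)$, and $\rho(t)\rho(2t)=(1+t^2)/(1+16^{-J}t^2)$. For $1\le t\le4^J$, it follows that
$$t^2/5\le\rho(t/2)\rho(t)\le\rho(t)^2\le\rho(t)\rho(2t)\le2t^2.$$
So the polynomials $t\Phi(t)-\frac12\Phi(2t)$ and $3\Phi(2t)-t\Phi(t)$ are nonnegative on $[1,4^J]$. They have degree $2J+1$ and are at most $e^{O(J^2)}$ there.

By Lemma 7, each has the form $\tau_+\cdot(t-1)+\tau_-\cdot(4^J-t)$, with squares $\tau_\pm$ of degree $O(J)$ bounded by $e^{O(J^2)}$ on $[1,4^J]$. By (3), passing to $[-4^J,4^J]$ costs only a factor $e^{O(J)}$. Hence $\tau_\pm(a_i)\in\Sigma$. Put $P_i:=\Phi(2a_i)$ and $Q_i:=\Phi(a_i)$; both lie in $1+\Sigma$. From (7) we obtain
$$a_iQ_i-\tfrac12P_i\in\mathcal Q,\qquad3P_i-a_iQ_i\in\mathcal Q.\tag{8}$$

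*Step 3: removing the products.* The polynomials $Y_i-\frac12$ and $3-Y_i$ generate an Archimedean quadratic module in $\mathbb R[Y_1,\dots,Y_{m+1}]$. This follows from the identity $uv(u+v)=u^2v+v^2u$, which shows that the module contains $(Y_i-\frac12)(3-Y_i)$. Theorem 1 thus gives identities, independent of $p$ and $\varepsilon$, of the form
$$\prod_{i\in I}Y_i=\tau_{I0}+\sum_i\tau_{Ii}\cdot\big(Y_i-\tfrac12\big)+\sum_i\tau'_{Ii}\cdot(3-Y_i).$$
Here the $\tau$'s are sums of squares, all of degree at most $2r$, say.

Substitute $Y_i=a_iQ_i/P_i$ and multiply by $P^{2r+1}$, where $P:=\prod_iP_i$. Each $P^{2r}\tau$ lies in $\Sigma$, as does each $P/P_i$. So the right hand side lies in $\mathcal Q$ by (8). Multiplying further by $\prod_{i\in I}P_i\prod_{i\notin I}Q_i$ gives
$$Da_I\in\mathcal Q,\qquad\text{where }D:=P^{2r+1}\prod_iQ_i\in1+\Sigma.$$
By Step 1, $-1=(D-1)+\sum_Is_IDa_I\in\mathcal Q$. ∎

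*Proof of Theorem 6.* It suffices to find certificates for $p+3\varepsilon$, since replacing $\varepsilon$ by $\varepsilon/3$ at most doubles $\lambda$.

(a) Put $h:=(p+\varepsilon)/H$. By Proposition 11 and Lemma 8, there are a sum of squares $\sigma$ of degree $O(\lambda)$ and a number $R\ge1$ such that $\|\sigma\|\le R\le e^{O(\lambda^2)}$ and
$$\sigma h-1,\ \ R-\sigma\ \in\ M_{O(\lambda)}\big(e^{O(\lambda^2)}\big).\tag{9}$$
Let $\beta$ be any number with $\lambda^2\le\beta\le\lambda^2/\sqrt\varepsilon$. Then $\lambda^4/(\varepsilon\beta^2)$ lies in $[1,1/\varepsilon]$. Let $s$ be the largest odd integer not exceeding this number, and put $\theta:=\varepsilon/H$. We have
$$\frac{\lambda^4}{3H\beta^2}\le s\theta\le1.$$
Apply Lemma 9 with $j:=\lceil C_1\beta\rceil$. For a sufficiently large constant $C_1$, we get $W^2\ge R/\theta$ on $[-1,-\theta]$. Consequently
$$F_1:=t+\theta+\frac\theta RW^2\qquad\text{and}\qquad F_2:=1-tW^2$$
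are nonnegative on $[-1,1]$. They have degree at most $4sj+1$ and are bounded by $2+36^j$ there. Since $\|h\|\le1$, Lemma 7 and (6) give
$$F_1(h),\ F_2(h)\in M_{O(sj)}\big(O(s^2j^2)\,36^j\big).\tag{10}$$
Expanding the right hand side verifies the identity
$$p+3\varepsilon=HF_1(h)+\frac\varepsilon R\Big((R-\sigma)+\sigma F_2(h)+W(h)^2(\sigma h-1)\Big).$$
We have $sj+\lambda=O(\lambda^4/(\varepsilon\beta))$, $s\le e^\lambda$, $j=O(\beta)$ and $\lambda^2\le\beta$. So (2), (9) and (10) give a constant $C_2\ge1$ with
$$p+3\varepsilon\in M_k\big(e^{C_2\beta}\big)\qquad\text{for }k\ge C_2\lambda^4/(\varepsilon\beta).$$
If $k$ and $b$ satisfy (a) with $C_0\ge C_2^2$, take $\beta:=\min\{b/C_2,\ \lambda^2/\sqrt\varepsilon\}$.

(b) Put $\theta:=\varepsilon^A/H$, and let $s$ be the largest odd integer not exceeding $1/\theta$. Lemma 9 with a suitable $j=O(\lambda)$ gives $W^2\ge m/(\varepsilon\theta)$ on $[-1,-\theta]$. The degree of $W$ and its maximum on $[-1,1]$ are at most $\varepsilon^{-O(1)}$. Let
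$$G:=p+2\varepsilon-\frac\varepsilon m\sum_{i=1}^mW(g_i/H)^2\,\frac{g_i}H.$$
At a point of $[-1,1]^n$, the terms with $g_i\ge0$ subtract at most $\varepsilon$ in total. If $p\le-\varepsilon/2$ at that point, Lemma 10 shows that some other term adds at least $1$. Hence $\varepsilon/2\le G\le\Gamma$ on the cube, for some $\Gamma\le\varepsilon^{-O(1)}$.

Put $q:=\sqrt\Gamma\sum_{l\le r}\binom{1/2}l(G/\Gamma-1)^l$. Since $\sum_{l\ge1}\big|\binom{1/2}l\big|=1$, we have
$$\|q\|^2\le\Gamma,\qquad\|G-q^2\|\le2\Gamma e^{-r\varepsilon/(2\Gamma)}.$$
Take for $r$ a sufficiently large fixed power of $1/\varepsilon$, rounded up. Then Lemma 8, with $R=\varepsilon$, gives a certificate for $\varepsilon+G-q^2$ of degree and size at most $\varepsilon^{-O(1)}$. Adding $q^2$ and the sum subtracted in the definition of $G$ gives such a certificate for $p+3\varepsilon$. ∎

**Corollary 12.** *There are $C\ge1$ and $\gamma>0$ such that, for $k\ge C$ and $0\le\delta\le1/C$, every $\delta$-feasible solution $L$ of $(P_k)$ satisfies $L(p)\ge-C\Delta$ for all $p\in K$, where*
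$$\Delta:=\begin{cases}E(k,\delta)&\text{if }\delta\le\exp(-C\log^2k),\\(1/k+\delta)^\gamma&\text{otherwise.}\end{cases}\tag{11}$$

*Proof.* In the first case, we may suppose that $k$ is large and $\kappa\ge8C_0\log^2k$. Put $\varepsilon:=32C_0E(k,\delta)$ and $b:=\kappa/2$. Then $k^{-2}\le\varepsilon\le1/3$, so $\lambda\le2\log k$, and condition (a) of Theorem 6 holds. Since $\delta\le e^{-\kappa}$, Lemma 5 gives
$$L(p)\ge-\varepsilon-(k+1)^ne^{-\kappa/2}\ge-2\varepsilon.$$

In the second case, put $\gamma:=1/((n+1)C_0+1)$ and $\varepsilon:=(1/k+\delta)^\gamma$. For large $C$ we have $\varepsilon\le1/3$. Apply Theorem 6(b) and Lemma 5 at the order $\lceil\varepsilon^{-C_0}\rceil\le k$. They give
$$L(p)\ge-\varepsilon-3^n\delta\varepsilon^{-(n+1)C_0}\ge-(1+3^n)\varepsilon.\qquad∎$$

## 3. Convergence to the minimizers

By the Łojasiewicz inequality there are $\ell\ge1$ and $c>0$ such that
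$$\operatorname{dist}(x,S^*)^\ell\le c\,(f(x)-f^*)\qquad\text{for }x\in S.\tag{12}$$
We fix such a pair and come to the main theorem. The passage from Corollary 12 to measures uses arguments known for exact solutions [BM, Sch].

**Theorem 13.** *Suppose that the general assumption holds, and let $d\in\mathbb N$. There are $C\ge1$ and $\gamma>0$, depending only on $d$, $f$, the $g_i$ and the constants in (12), with the following property. Let $k\ge C$ and $0\le\delta\le1/C$, and define $\Delta$ by (11). Let $L$ be $\delta$-feasible for $(P_k)$, with $L(f)\le f^*+\omega$ and $\omega\ge0$. Then $L(f)\ge f^*-C\Delta$, and there are probability measures $\nu$ on $S$ and $\mu$ on $S^*$ such that, for $|\alpha|\le d$,*
$$\Big|L(\bar X^\alpha)-\int\bar X^\alpha\,d\nu\Big|\le C\Delta,\qquad\Big|L(\bar X^\alpha)-\int\bar X^\alpha\,d\mu\Big|\le C(\omega+\Delta)^{1/\ell}.$$

*Proof.* We may assume $d\ge\deg f$. Corollary 12 remains true when its constant is enlarged, because its proof of the second bound applies to all small $\delta$. We choose $C$ large enough that also $\Delta\le1$.

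The evaluations at points of $S$ have a compact convex hull in the dual of $(\mathbb R[\bar X]_d,\|\cdot\|)$. By the separation theorem, the distance from the restriction of $L$ to this convex hull is
$$\max_{\|q\|\le1}\Big(\min_Sq-L(q)\Big).$$
For $\|q\|\le1$, the polynomial $\frac12(q-\min_Sq)$ lies in $K$. So the distance is $O(\Delta)$ by Corollary 12. A nearest point of the convex hull is integration against a finitely supported probability measure $\nu$ on $S$. This proves the assertions on $\nu$ and on $L(f)$.

It also gives $\int(f-f^*)\,d\nu\le\omega+O(\Delta)$. By (12) and Jensen's inequality,
$$\int\operatorname{dist}(x,S^*)\,d\nu(x)=O\big((\omega+\Delta)^{1/\ell}\big).$$
Obtain $\mu$ by moving each atom of $\nu$ to a nearest point of $S^*$. The monomials are Lipschitz on the cube, and $\Delta\le\Delta^{1/\ell}$, so the last assertion follows. ∎

Evaluation at a minimizer is feasible. Hence, if $L$ minimizes $L(f)$ over the $\delta$-feasible maps up to an error $\omega$, then $L(f)\le f^*+\omega$. The following consequence of Theorem 13 is the case $d=1$.

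**Corollary 14.** *Suppose that $S^*=\{x^*\}$. Let $L_k$ be $\delta_k$-feasible for $(P_k)$, with $L_k(f)\le f^*+\omega_k$ and $\omega_k\ge0$. If $\delta_k\to0$ and $\omega_k\to0$, then $x_k:=(L_k(X_1),\dots,L_k(X_n))$ converges to $x^*$. If moreover $\delta_k\le\exp(-C\log^2k)$, with $C$ as in Theorem 13, then*
$$|x_k-x^*|=O\Big(\Big(\omega_k+\frac{\log^4k}{k\min\{k,\log(1/\delta_k)\}}\Big)^{1/\ell}\Big).$$

## 4. Sharpness

All our lower bounds come from one family of constraints. It is a variant of [B+, Example 2.3], which is used there for $\delta=0$; see also [ZG, (1.4)].

**Example 15.** Let $a\ge6$ be an integer. In the variables $X,Y,Z$, let $g_1,\dots,g_6$ be
$$X,\quad Y,\quad Z(XY+Z^{2a}),\quad1-X^2,\quad1-Y^2,\quad1-Z^2.$$
The general assumption holds, and $S=[0,1]^3$. For $f:=X+Y+Z$ we have $f^*=0$ and $S^*=\{0\}$, and (12) holds with $\ell=1$.

**Theorem 16.** *In Example 15, let $k$ be sufficiently large in terms of $a$, and let $0\le\delta<1$. Put*
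$$\varepsilon:=\begin{cases}k^{-5/a}&\text{if }\delta\ge\exp(-\frac1{20}\log^2k),\\10^{-6}E(k,\delta)&\text{otherwise.}\end{cases}$$
*Then $(P_k)$ has a $\delta$-feasible solution $L$ with $L(Z)\le L(f)\le-\varepsilon/2$.*

In particular, $L(f)$ is at distance at least $\varepsilon/2$ from $f^*$, and the first moments of $L$ are at distance at least $\varepsilon/2$ from $S$.

The idea is to put almost all of the mass on the plane $Z=-\varepsilon$. There the constraints require $X\ge0$, $Y\ge0$ and $XY<0$. This contradiction is hard to detect when it occurs at a small scale.

For $r>0$ and $q=\sum q_\alpha\bar X^\alpha$, put $|q|_r:=\sum|q_\alpha|r^{|\alpha|}$. This norm is submultiplicative.

**Lemma 17.** *Let $L$ be a linear form on a polynomial ring, with $|L(\bar X^\alpha)|\le r^{|\alpha|}$ for all $\alpha$. Suppose that $L(q^2g)\ge0$ whenever $\deg q\le J$. Then, for all $q$ and all $r'\ge r$,*
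$$L(q^2g)\ge-2\,(r/r')^{J+1}\,|g|_r\,|q|_{r'}^2.$$

*Proof.* Let $q_0$ be the sum of the terms of $q$ of degree at most $J$. Then $L(q^2g)\ge L((q-q_0)(q+q_0)g)$. Now use $|q-q_0|_r\le(r/r')^{J+1}|q|_{r'}$ and $|q+q_0|_r\le2|q|_{r'}$. ∎

The next construction combines moments of Stieltjes' lognormal type with the signs behind the standard non-Archimedean example [PD, 6.3.1].

**Lemma 18.** *For large $k$ there is a linear form $\Lambda$ on $\mathbb R[X,Y]$ with $\Lambda(1)=1$, $\Lambda(X)=\Lambda(Y)\ge0$ and $|\Lambda(X^iY^j)|\le k^{-4(i+j)}$ that has the following property. If $0\le\eta\le k^{-10}$, if*
$$g\in\{1,\ X,\ Y,\ -XY-\eta,\ 1-X^2,\ 1-Y^2\},$$
*and if $\deg q\le k$, then*
$$\Lambda(q^2g)\ge-\exp\big(-\tfrac1{20}\log^2k\big)\max_{[0,1/2]^2}q^2.$$

*Proof.* Let $J$ be the largest integer with $10^{8J+4}\le k$, and put $w_i:=k^{-5i}10^{i^2}$. Let $\chi(i,j)$ be $-1$ if $i$ and $j$ are both odd, and $1$ otherwise. Define
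$$\Lambda(X^iY^j):=\begin{cases}\chi(i,j)\,w_iw_j&\text{if }i+j\le2J+2,\\0&\text{otherwise.}\end{cases}$$
The bound on these values holds because $10^{2J+2}\le k$.

First let $q=\sum q_{ij}X^iY^j$ have degree at most $J$. For $u+v\le2$, put
$$N_{uv}:=\sum_{i,j}q_{ij}^2\,w_{2i+u}\,w_{2j+v}.$$
We have $w_{i+i'+u}=10^{-(i-i')^2}\sqrt{w_{2i+u}w_{2i'+u}}$. Consider the quadratic form $q\mapsto\Lambda(q^2X^uY^v)$ in the coordinates $q_{ij}\sqrt{w_{2i+u}w_{2j+v}}$. Its diagonal entries all equal $\chi(u,v)$. In each row, the absolute values of the other entries sum to at most $\big(\sum_{l\in\mathbb Z}10^{-l^2}\big)^2-1<\frac12$. Therefore
$$\tfrac12N_{uv}\le\chi(u,v)\,\Lambda(q^2X^uY^v)\le\tfrac32N_{uv}.$$
Since $w_{i+1}\ge10k^{-5}w_i$, we have $N_{11}\ge100k^{-10}N_{00}$. Since $w_{2i+2}=k^{-10}10^{8i+4}w_{2i}$, we have $N_{20},N_{02}\le k^{-9}N_{00}$. It follows that $\Lambda(q^2g)\ge0$ for all six $g$.

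Now let $\deg q\le k$ and $|q|\le1$ on $[0,1/2]^2$. Repeated use of Markov's inequality gives $|q_{ij}|\le(4k^2)^{i+j}/(i!\,j!)$, so $|q|_{k^{-3}}\le e^{8/k}$. Lemma 17 with $r=k^{-4}$ and $r'=k^{-3}$ yields $\Lambda(q^2g)\ge-4e^{16/k}k^{-J-1}$. This suffices for large $k$, because $J+1>\log k/(8\log10)-\frac12$ and $8\log10<20$. ∎

The following estimate is the converse of Lemma 9.

**Lemma 19.** *Let $\kappa\ge1$ be given by (1), and let $0<\varepsilon\le\kappa/(2k)$. Every $P\in\mathbb R[t]$ of degree at most $k$ satisfies*
$$|P(-\varepsilon)|\le2e^{12\sqrt{\varepsilon k\kappa}}\Big(\max_{[0,1/2]}|P|+\delta\max_{[-1,1]}|P|\Big).$$

*Proof.* Write $u:=\max_{[0,1/2]}|P|$. If $\kappa=k$, then (3) and (5) give $|P(-\varepsilon)|\le T_k(1+4\varepsilon)u\le e^{k\sqrt{8\varepsilon}}u$, which is enough.

Otherwise $\delta=e^{-\kappa}$. We may assume that $\max_{[-1,1]}|P|=1$. By (4), $|P|\le e^\kappa$ on the complex disc of radius $r:=\kappa/k$ about $0$. Let $P_0$ be the Taylor polynomial of $P$ at $0$ of order $j:=\lceil3\kappa\rceil\le4\kappa$. Cauchy's estimates give
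$$|P-P_0|\le e^\kappa2^{-j}\le\delta\qquad\text{on }[-r/2,r/2].$$
So $|P_0|\le u+\delta$ on $[0,r/2]$. By (3) and (5),
$$|P_0(-\varepsilon)|\le T_j(1+4\varepsilon/r)(u+\delta)\le e^{12\sqrt{\varepsilon k\kappa}}(u+\delta).$$
Finally, $|P(-\varepsilon)|\le|P_0(-\varepsilon)|+\delta$. ∎

*Proof of Theorem 16.* In the second case, $\kappa\ge\frac1{20}\log^2k$. For large $k$ this gives $k^{-2}\le\varepsilon\le k^{-5/6}$ and $\varepsilon\le\kappa/(2k)$. So in both cases $\varepsilon\ge k^{-2}$ and $\varepsilon^{2a}\le k^{-10}$.

Define $L_0(q):=\Lambda(q(X,Y,-\varepsilon))$. At $Z=-\varepsilon$, the constraints $g_3$ and $g_6$ become $\varepsilon(-XY-\varepsilon^{2a})$ and $1-\varepsilon^2$. Lemma 18 therefore gives, for $\deg q\le k$ and $0\le i\le6$,
$$L_0(q^2g_i)\ge-\exp\big(-\tfrac1{20}\log^2k\big)\max_{(x,y)\in[0,1/2]^2}q(x,y,-\varepsilon)^2.\tag{13}$$
Also $L_0(Z)\le L_0(f)\le2k^{-4}-\varepsilon$. In the first case, $L:=L_0$ has the required properties.

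In the second case, let $\nu$ be the uniform probability measure on $\Omega:=[0,1/2]^3$, and put
$$L(q):=(1-\varepsilon^2)L_0(q)+\varepsilon^2\int q\,d\nu.\tag{14}$$
Then $L(1)=1$, and $L(Z)\le L(f)\le-\varepsilon/2$ for large $k$. It remains to check feasibility.

Let $\deg q\le k$ and $u:=\max_\Omega|q|$. Apply Lemma 19 to the polynomials $q(x,y,\cdot)$ in (13). Since $\sqrt{\varepsilon k\kappa}=10^{-3}\log^2k$, we obtain
$$L_0(q^2g_i)\ge-8\exp\big(-\tfrac1{40}\log^2k\big)\big(u^2+\delta^2\|q\|^2\big).\tag{15}$$
By Markov's inequality, $|q|\ge u/2$ on a cube in $\Omega$ of side $1/(24k^2)$ that contains a point where $|q|=u$. Take the upper half of this cube in each coordinate. On the resulting cube all coordinates are at least $1/(48k^2)$, so every $g_i$ is at least $(48k^2)^{-2a-1}$. Hence
$$\int q^2g_i\,d\nu\ge(48k^2)^{-2a-4}u^2.$$
Multiplied by $\varepsilon^2\ge k^{-4}$, this outweighs the term in $u^2$ in (15) for large $k$. Thus $L(q^2g_i)\ge-\delta\|q\|^2$ for all $q$ of degree at most $k$. ∎

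**Remark 20.** The threshold constant in Theorem 13 has to depend on the constraints. Given $C',\gamma>0$, choose integers $t\ge\sqrt{20C'}$ and $a>\max\{6,5t/\gamma\}$. Apply the first case of Theorem 16 at the order $k^t$, and restrict the solution to $\mathbb R[X,Y,Z]_k$. For large $k$, this gives an error of at least $k^{-\gamma}$ whenever $\delta\ge\exp(-C'\log^2k)$.

The exponent $1/\ell$ is optimal too, for every integer $\ell\ge1$. Add a variable $V$ with the constraints $V\ge0$ and $1-V^2\ge0$, and take $f:=X+Y+Z+V^\ell$. Then $S^*=\{0\}$ and (12) holds. Extend the solution from Theorem 16 by evaluating $V$ at $(\varepsilon/2)^{1/\ell}$. The extension is $\delta$-feasible, and it has $L(f)\le f^*$ and $L(V)=(\varepsilon/2)^{1/\ell}$.

On the side of certificates, we get a converse to Theorem 6(a). It shows in particular that certificates of polynomial size may require an arbitrarily large power of $1/\varepsilon$ as their degree.

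**Corollary 21.** *Let $t\ge1$, and take $a\ge10t$ in Example 15. There is $c>0$ such that the following holds for all small $\varepsilon>0$, with $\lambda=\log(1/\varepsilon)$. If $Z+\varepsilon\in M_k(e^b)$ and $k\le\varepsilon^{-t}$, then*
$$b\ge c\lambda^2\qquad\text{and}\qquad k\min\{k,b\}\ge c\lambda^4/\varepsilon.$$

*Proof.* By Lemma 5, a $\delta$-feasible solution of $(P_{k'})$ with $k'\ge k$ satisfies
$$L(Z)\ge-\varepsilon-(k'+1)^3\delta e^b.$$
First take $k':=\lfloor\varepsilon^{-t}\rfloor$ and $\delta:=\exp(-\frac1{20}\log^2k')$. Theorem 16 provides $L$ with $L(Z)\le-\sqrt\varepsilon/2$. This forces $b\ge t^2\lambda^2/21$ for small $\varepsilon$.

Next take $k':=\max\{k,\lceil\varepsilon^{-1/3}\rceil\}$ and $\delta:=e^{-2b}$. Now the second case of Theorem 16 applies, while the inequality above gives $L(Z)\ge-2\varepsilon$. Hence $10^{-6}E(k',\delta)\le4\varepsilon$. Since $\log k'\ge\lambda/3$, we get $k'\min\{k',b\}\ge c\lambda^4/\varepsilon$. For small $\varepsilon$ this excludes $k'=\lceil\varepsilon^{-1/3}\rceil$, so $k'=k$. ∎

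## 5. Formulation as a semidefinite program: the choice of basis

To pass $(P_k)$ to a solver, one chooses a basis of the polynomials and requires the matrices of the quadratic forms $q\mapsto L(q^2g_i)$ to be positive semidefinite. A tolerance then means that no eigenvalue of these matrices is below $-\delta$. For $\delta>0$ this condition depends on the basis.

For $q=\sum q_\alpha T_\alpha$ of degree at most $k$, orthogonality and the Cauchy–Schwarz inequality give
$$2^{-n}\sum q_\alpha^2\le\|q\|^2\le(k+1)^n\sum q_\alpha^2.$$
So the eigenvalue condition in the Chebyshev basis implies $2^n\delta$-feasibility, and it follows from $(k+1)^{-n}\delta$-feasibility. Theorems 13 and 16 therefore hold for this condition, with other constants.

The monomial basis behaves differently. Call $L$ *monomially $\delta$-feasible* if it satisfies Definition 4 with $\|q\|^2$ replaced by the sum of the squares of the ordinary coefficients of $q$.

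**Proposition 22.** *Let $\kappa=\min\{k,\log(1/\delta)\}$ be sufficiently large. The conclusions of Theorem 13 hold for monomially $\delta$-feasible solutions of $(P_k)$, with $\Delta:=\log^4\kappa/\kappa^2$. In Example 15, there is such a solution with $L(Z)\le L(f)\le-c\log^4\kappa/\kappa^2$, where $c>0$ is a constant.*

*Proof.* Write $q=\sum q_\alpha\bar X^\alpha$. Parseval's identity on the unit torus, together with (4) in each variable, gives $\sum q_\alpha^2\le e^{2n\deg q}\|q\|^2$. Put $k':=\lfloor\kappa/(n+1)\rfloor$. The restriction of a monomially $\delta$-feasible $L$ to $\mathbb R[\bar X]_{k'}$ is then $e^{-k'}$-feasible, and Theorem 13 applies to it.

For the lower bound, take the form $L$ in (14) for the order $k':=\lceil3\kappa\rceil$ and the tolerance $0$. It is defined on all polynomials and has the required values at $Z$ and $f$. It satisfies $|L(\bar X^\alpha)|\le2^{-|\alpha|}$ for all $\alpha$, and $L(q^2g_i)\ge0$ for $\deg q\le k'$. If $\kappa=k$, it is thus feasible for $(P_k)$.

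Otherwise $\delta=e^{-\kappa}$. By the Cauchy–Schwarz inequality, $|q|_{3/4}^2\le12\sum q_\alpha^2$. Lemma 17 with $r=1/2$ and $r'=3/4$ gives, for every $q$ and large $\kappa$,
$$L(q^2g_i)\ge-32\,(2/3)^{3\kappa}\sum q_\alpha^2\ge-\delta\sum q_\alpha^2.\qquad∎$$

Thus, at a given tolerance in the monomial basis, raising the order beyond $\log(1/\delta)$ improves the worst-case guarantee by at most a constant factor. In the Chebyshev basis, the guarantee keeps improving up to orders of size $\exp\big(c\sqrt{\log(1/\delta)}\big)$.
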